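# On the Execution Rate of Event Triggered Tracking with a Small Dead Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the event-triggered tracking controller of Tallapragada and Chopra executes once the error has reached its dead zone, to leading order as the radius of the dead zone tends to zero. The plant is nonlinear and of any dimension. It is assumed that the data are $C^2$, that the continuous-time loop has an exponentially decaying quadratic Lyapunov function, that the dead zone is a sublevel set of this function, and that the feedforward input satisfies a nondegeneracy condition. The rescaled error converges to a sliding motion on the boundary of the dead zone. This motion is contracting, and it gives the execution rate explicitly. For periodic references, the rate is compared with the least one that the same control law can achieve when its execution times are chosen with full knowledge of the future. The ratio has an explicit bound that tends to one for slowly varying data. When the effect of the feedforward derivative on the plant never vanishes, a sign condition is necessary and sufficient for the ratio to equal one. Examples show that for fast references the controller can execute arbitrarily many times more often than a periodic one, and that the assumption on the dead zone cannot be dropped.

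## I. Introduction

Event based control is meant to save executions of the control law. Its guarantees, however, usually consist of a stability property and a positive lower bound on the inter-execution times, as in [2]. Such a bound says little about how many executions take place, or about how many were needed.

For trajectory tracking, Tallapragada and Chopra [1] combined a relative threshold with a dead zone, a ball of radius $r$ in which the control is never updated. Dead zones for linear systems appear earlier in [3]. In the simulations of [1], the guaranteed and observed minimum inter-execution times differ by about five orders of magnitude. Later work on tracking has bounded the error caused by sampling the feedforward input [4] and established minimum inter-event times for other controllers [5].

Sharper descriptions of execution times are available mainly for linear stabilization. Planar systems are treated in [6] for small thresholds and in [7] for scale-invariant rules, while [8] computes average inter-sample times from finite abstractions. Event-triggered and periodic sampling have been compared for stochastic systems, where either can be better [9], [10], and for the $\ell_2$ gain of linear systems [11]. These results do not cover a moving reference. We are not aware of an exact rate, or of a comparison with the best possible execution times, for the controller of [1].

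The **main contribution** of this paper is to provide both in the limit $r\to0$, for smooth nondegenerate references and a dead zone that is a sublevel set of a quadratic Lyapunov function. The error bounces along the boundary of the dead zone, and the bounces converge to a sliding motion. This motion forgets its initial state at the decay rate guaranteed for the continuous-time loop. For a periodic reference, the long-run execution rate is therefore independent of the initial error, and it is also independent of the threshold and Lipschitz constants used in the design. For slowly varying data it is nearly optimal among all choices of execution times, and under a further condition it is exactly optimal.

Two standard ideas are used: the equivalent control of sliding mode theory [12], and the description of a fine sampling pattern by a density, as in [13].

Section II sets up the problem. Section III states the assumptions and introduces the sliding motion. The execution rate is derived in Section IV and compared with the optimal one in Section V. Section VI contains three examples, and Section VII concludes.

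## II. Problem statement and notation

Consider a plant and a reference system
$$\dot x=f(x,u),\qquad \dot x_d=f_r(x_d,v),\qquad x,x_d\in\mathbb R^n,\ u\in\mathbb R^m .$$
Let $\tilde x=x-x_d$ and $\xi=[\tilde x;x_d;v]$. A control law $u=\gamma(\xi)$ is executed at times $t_0<t_1<\cdots$, so that
$$\dot{\tilde x}=f\big(\tilde x+x_d,\gamma(\xi(t_i))\big)-\dot x_d,\qquad t\in[t_i,t_{i+1}).\tag{1}$$
We call $[t_i,t_{i+1})$ a *holding interval* and denote its length by $\Delta_i$. The number of executions up to time $t$ is $N(t)$. The rescaled error is $y=\tilde x/r$.

The feedforward input is $u_d=\gamma([0;x_d;v])$. With derivatives evaluated at $\tilde x=0$ and $u=u_d(t)$, define
$$B(t)=\frac{\partial f}{\partial u},\qquad A(t)=\frac{\partial f}{\partial x}+B(t)\frac{\partial\gamma}{\partial\tilde x},\qquad g(t)=-B(t)\dot u_d(t).$$
Holding the feedforward input adds approximately $(t-t_i)g$ to the velocity of the error.

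The objective is to find $\Delta_i$ and $N(t)$ for small $r$. The reference is fixed, $o(1)$ refers to $r\to0$, and $C$ denotes constants independent of $r$. The norm is Euclidean, and $\langle\cdot\rangle$ is the mean of a periodic function.

## III. Event-triggering condition and the sliding motion

The **main assumptions** are as follows.

**(A1)** The functions $f$, $f_r$, $\gamma$ and $v$ are $C^2$, $\|[x_d;v]\|\le d$ for some $d$, and $\dot v$ is bounded.

**(A2)** There is $a>0$ such that, for all $\tilde x$ and all $\|[x_d;v]\|\le d$,
$$\tilde x^T\big[f(\tilde x+x_d,\gamma(\xi))-f_r(x_d,v)\big]\le-a\|\tilde x\|^2 .$$

**(A3)** $\dot u_d=\varphi w$, where $w$ is $C^1$, $\|Bw\|=1$, and $\varphi$ is a continuous scalar function with finitely many zeros in each bounded interval.

Any exponentially decaying quadratic Lyapunov function takes the form in (A2) after a linear change of coordinates. The dead zone is a ball in those coordinates. Expanding (A2) at $\tilde x=0$ gives $f(x_d,u_d)=\dot x_d$ and $y^TAy\le-a\|y\|^2$ for all $y$.

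Assumption (A3) holds in each of these cases:

- $g$ never vanishes;
- $m=1$, $B$ never vanishes, and the critical points of $u_d$ do not accumulate;
- $B$ has full column rank and $u_d$ is analytic and nonconstant.

Let $Z$ be the zero set of $\varphi$, and put $b=-Bw$ and $\Pi=I-bb^T$. Then $b$ is a $C^1$ unit vector and $g=\varphi b$.

For $V=\|\tilde x\|^2/2$, the **triggering condition** of [1] is
$$t_{i+1}=\min\big\{t\ge t_i:\ L_i^T|\xi(t_i)-\xi(t)|\ge\sigma a\|\tilde x(t)\|\ \text{ and }\ \|\tilde x(t)\|\ge r\big\}.\tag{2}$$
Here $0<\sigma<1$, the absolute value is componentwise, and $L_i=L(\|\tilde x(t_i)\|)$. The vector $L(R)$, $R\ge0$, has positive nondecreasing components and satisfies
$$\|f(\tilde x+x_d,\gamma(\xi'))-f(\tilde x+x_d,\gamma(\xi))\|\le L(R)^T|\xi'-\xi|$$
whenever the error parts of $\xi,\xi'$ have norm at most $R$ and their reference parts have norm at most $d$. We take the initial error to have norm at least $r$, so that the initial time is an execution time.

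By [1, Lemma 1 and Theorem 1], the execution times do not accumulate, $\|\tilde x\|\le\|\tilde x(t_i)\|$ on each holding interval, and $\tilde x$ reaches the closed $r$-ball in finite time and stays there. The first lemma shows that $\sigma$ and $L$ then cease to matter.

**Lemma 1.** *Suppose (A1) and (A2) hold. If $\|\tilde x(t_i)\|=r$, then $t_{i+1}$ is the first time after $t_i$ at which $\|\tilde x\|=r$.*

*Proof.* On the sphere, $\tilde x^T\dot{\tilde x}\le-ar^2+rL_i^T|\xi(t_i)-\xi|$. This is negative at $t_i$, so the error enters the open ball. At its first return the left side is nonnegative. Hence $L_i^T|\xi(t_i)-\xi|\ge ar$, and (2) triggers. ∎

To motivate the next definition, note that after an execution on the sphere,
$$y(t_i+\theta)\approx y+\theta Ay+\theta^2g/(2r).$$
If $y^Tg>0$, this parabola returns to the sphere after a time close to $2r\lambda(t_i,y)$, with mean velocity $Ay+\lambda g$, where
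$$\lambda(t,z)=-\frac{z^TA(t)z}{z^Tg(t)} .$$

A *sliding motion from time $s$* is a function
$$z=p+\operatorname{sgn}(\varphi)\sqrt{1-\|p\|^2}\;b,\qquad t\in[s,\infty)\setminus Z,\tag{3}$$
where $p$ is continuous on $[s,\infty)$, $p\perp b$ and $\|p\|\le1$, such that for all $t>s$ outside $Z$,
$$z^Tg>0,\qquad \dot z=Az+\lambda(t,z)\,g.\tag{4}$$
Thus $\|z\|=1$, and $z$ jumps to its mirror image when $\varphi$ changes sign. Its *density* is
$$\nu=\frac1{2\lambda}=\frac{z^Tg}{-2z^TAz}.\tag{5}$$
Since $0\le\nu\le|\varphi|/(2a)$, setting $\nu=0$ on $Z$ makes $\nu$ continuous.

The correction $\lambda g$ in (4) is in general not normal to the sphere, so it could be expected to spoil the contraction provided by $A$. The following lemma shows that it does not.

**Lemma 2.** *Under (A1)–(A3), for any two sliding motions, $e^{at}\|z_1(t)-z_2(t)\|$ is nonincreasing. In particular, a sliding motion from $s$ is determined by $p(s)$.*

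*Proof.* By (3), $\|z_1-z_2\|$ extends continuously to $[s,\infty)$, so it suffices to work where (4) holds. Let $\lambda_j=\lambda(t,z_j)>0$ and $D=\lambda_2z_1-\lambda_1z_2$. The terms in $g$ cancel in
$$\lambda_2\dot z_1-\lambda_1\dot z_2=AD .$$
Multiplying by $D^T$ and using $z_j^T\dot z_j=0$ gives
$$\frac{\lambda_1\lambda_2}{2}\frac{d}{dt}\|z_1-z_2\|^2=D^TAD\le-a\|D\|^2 .$$
Since $\|D\|^2=(\lambda_1-\lambda_2)^2+\lambda_1\lambda_2\|z_1-z_2\|^2$, the claim follows. ∎

## IV. Execution rate of the event-triggered controller

The next lemma holds for arbitrary execution times and is used again in Section V. On each holding interval, let $U(t)=\int_{t_i}^t\varphi$.

**Lemma 3.** *Suppose (A1)–(A3) hold, and fix $K\ge1$ and a bounded interval $I$. Consider solutions of (1) on subintervals of $I$ that start with an execution, have finitely many executions, and satisfy $\|y\|\le K$. Uniformly over these solutions, for small $r$:*

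*(a) $H:=\sup(t-t_i)=o(1)$, the supremum being over all $i$ and all $t$ in the $i$-th holding interval.*

*(b) The rescaled error satisfies*
$$\dot y=Ay+\frac Ur\,b+\rho,\qquad \|\rho(t)\|\le C\Big(r+(t-t_i)+\frac1r\int_{t_i}^t|U|\Big).\tag{6}$$

*(c) $\int|U|\le Cr$, $\ \sup\|\rho\|\le C$, and $\int\|\rho\|=o(1)$.*

*Proof.* Let $\Psi(t,s)=f(x_d(t),u_d(s))-\dot x_d(t)$. Then
$$\Psi(t,s)=\int_s^t\varphi(\theta)E(t,\theta)\,d\theta,\qquad E(t,\theta)=-\frac{\partial f}{\partial u}\big(x_d(t),u_d(\theta)\big)w(\theta).$$
The function $E$ is $C^1$ and $E(t,t)=b(t)$. Integration by parts yields
$$\|\Psi(t,t_i)-U(t)b(t)\|\le C\int_{t_i}^t|U|.\tag{7}$$
Expanding (1) in $\tilde x(t)$ and $\tilde x(t_i)$ gives
$$\dot{\tilde x}=\Psi(t,t_i)+A(t)\tilde x+O\big(r^2+r(t-t_i)+\|\tilde x-\tilde x(t_i)\|\big).$$
In particular, $\dot{\tilde x}=\Psi(t,t_i)+O(r)$. With (7), this gives $\|\tilde x-\tilde x(t_i)\|\le Cr(t-t_i)+C\int_{t_i}^t|U|$, and (b) follows.

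If (a) failed, then along a sequence $r\to0$ the input would be held for a fixed time $H_0>0$ from execution times converging to some $s$. Integrating $\dot{\tilde x}=\Psi+O(r)$ and passing to the limit gives $\Psi(\cdot,s)=0$ on $[s,s+H_0]$. By (7) with $t_i=s$ and Gronwall's inequality, $\int_s^t\varphi=0$ throughout this interval, contradicting (A3).

For small $r$, each holding interval therefore contains at most one point of $Z$. If it contains one, $U$ changes sign at most once on it. Otherwise $U$ has the sign of $\varphi$. So the time domain splits into a bounded number of intervals on which $U$ has constant sign. Integrating
$$\frac d{dt}(b^Ty)=\frac Ur+b^T\rho+O(1)$$
over each of them gives $r^{-1}\int|U|\le C+\int\|\rho\|$. By (6), $\int\|\rho\|\le C(r+H+Hr^{-1}\int|U|)$. These two inequalities, together with (a) and (6), prove (c). ∎

The first main result identifies the limit of the closed loop and its execution rate.

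**Theorem 1.** *Suppose (A1)–(A3) hold. For a sequence $r\to0$, consider solutions of (1)–(2) with an execution at a time $s_r\to s$, where $\|y(s_r)\|=1$ and $y(s_r)\to y_0$. Then there is a unique sliding motion $z$ from $s$ with $p(s)=\Pi(s)y_0$. With $\nu$ its density:*

*(i) $y\to z$ uniformly on compact subsets of $(s,\infty)\setminus Z$.*

*(ii) $r/\Delta_i-\nu(t_i)\to0$ uniformly for $t_i$ in compact subsets of $(s,\infty)$.*

*(iii) For every $t>s$, $\ r\,[N(t)-N(s_r)]\to\int_s^t\nu$.*

*Proof.* Write $y=p_r+cb$, where $p_r=\Pi y$ and $c=b^Ty$. By (6),
$$\dot p_r=(\Pi A+\dot\Pi)y+\Pi\rho.\tag{8}$$
Extend $p_r$ as a constant to the left of $s_r$. By Lemma 3(c), these functions are uniformly Lipschitz on bounded intervals, so a subsequence converges locally uniformly to some $p$. Define $z$ by (3).

By Lemma 1, the error reaches the sphere from inside at each $t_{i+1}$. Hence $y^T\dot y\ge0$ there, and (6) gives
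$$a\le\frac Ur\,c+\|\rho\|\qquad\text{at }t_{i+1}^-.\tag{9}$$

Let $J$ be a compact interval in $(s,\infty)\setminus Z$. After reversing the signs of $\varphi$ and $w$ if necessary, assume $\varphi>0$ near $J$. On holding intervals near $J$, the function $U$ is nonnegative and increasing, so $\|\rho\|\le C(r+H+HU/r)$. Then (9) forces $c\ge-CH$ at the execution times near $J$. At these times $c^2=1-\|p_r\|^2$, and therefore
$$c=\sqrt{1-\|p_r\|^2}+O(H).$$
Between executions, $\dot c=U/r+O(1)\ge-C$, so
$$c(t_i)-CH\le c(t)\le c(t_{i+1})+CH .$$
It follows that $y\to z$ uniformly on $J$.

By bounded convergence in the integral form of (8), $\dot p=(\Pi A+\dot\Pi)z$ for $t>s$ outside $Z$. Suppose $\|p\|=1$ at such a time. Then $z=p$ and $p^T\dot\Pi p=0$, so $\frac d{dt}\|p\|^2=2p^TAp<0$. This would give $\|p\|>1$ slightly earlier, which is impossible.

Thus $z^Tg>0$ and $z$ is $C^1$ at these times. Differentiating $p=\Pi z$ shows that $\Pi(\dot z-Az)=0$. Hence $\dot z-Az$ is a multiple of $g$, and $z^T\dot z=0$ identifies the multiple as $\lambda$. So $z$ is a sliding motion. It is unique by Lemma 2, and therefore the whole sequence converges. This proves (i).

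On each holding interval,
$$U=(t-t_i)\big(\varphi(t_i)+o(1)\big),\qquad \|\rho\|\le o(1)\,(1+\Delta_i/r).$$
Consequently, (9) implies
$$r/\Delta_i\le|\varphi(t_i)|/a+o(1).\tag{10}$$
So $r/\Delta_i$ and $\nu(t_i)$ are both small near $Z$, and it suffices to prove (ii) on intervals $J$ as above. There, integrating $y^T\dot y$ over a holding interval and using (i) gives
$$0=\Delta_i\big[(z^TAz)(t_i)+o(1)\big]+\frac{\Delta_i^2}{2r}\big[(z^Tg)(t_i)+o(1)\big].$$
Since $z^TAz\le-a$, this proves (ii).

Finally, $r$ times the number of executions is $\sum_i(r/\Delta_i)\Delta_i$. By (10), the executions before a time $s'>s$ contribute at most $C(s'-s)+o(1)$. By (ii), the remaining terms form a Riemann sum for $\int_{s'}^t\nu$, up to $o(1)$. This proves (iii). ∎

Applying Theorem 1 to solutions started at $\tilde x(s)=ry_0$ shows that a sliding motion exists for every initial value. For periodic references, the initial value can be eliminated.

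**Theorem 2.** *Suppose (A1)–(A3) hold and $(x_d,v)$ is $T$-periodic. Then there is exactly one $T$-periodic sliding motion $z_*$. Let $\nu_*$ be its density. Uniformly over initial errors of norm at least $r$, the solutions of (1)–(2) satisfy*
$$\limsup_{i\to\infty}\Big|\frac r{\Delta_i}-\nu_*(t_i)\Big|=o(1).\tag{11}$$
*Consequently, if $R_{\rm et}(r)$ is any limit point of $N(t)/t$ as $t\to\infty$, then*
$$R_{\rm et}(r)=\frac{\langle\nu_*\rangle+o(1)}r,\qquad \liminf_{i\to\infty}\Delta_i=\frac{(1+o(1))\,r}{\max\nu_*}.$$

*Proof.* The functions $A$, $g$ and $\Pi$ are $T$-periodic, and $(\varphi,b)$ is $T$-periodic up to a common sign. Fix $s\notin Z$. By Lemma 2, the map $z(s)\mapsto z(s+T)$ is a contraction of the closed hemisphere $\{\|z\|=1,\ z^Tg(s)\ge0\}$. Its fixed point gives $z_*$, which is unique by the same lemma.

By periodicity, Lemma 3 applies uniformly to all time windows of bounded length. When the error first reaches the sphere, either an execution occurs or the first inequality in (2) fails. In the second case, the preceding execution had $\|\tilde x\|\le Kr$, where $K=1+a/\min_jL(0)_j$. Lemma 3(a) then shows that another execution follows, necessarily on the sphere. Thus, for small $r$, Lemma 1 eventually applies and all later holding intervals have length $o(1)$.

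Suppose (11) fails. Then for some $\delta>0$ and a sequence $r\to0$, there are arbitrarily late executions with $|r/\Delta_i-\nu_*(t_i)|>\delta$. Fix an integer $k$. Shift time by multiples of $T$ so that one such execution lies in $[(k+1)T,(k+2)T]$ and an execution on the sphere lies in $[0,T]$.

Along a subsequence, Theorem 1 gives $r/\Delta_i=\nu(t_i)+o(1)$ for a sliding motion starting in $[0,T]$. The right side of (5) is uniformly Lipschitz in $z$ on the unit sphere. So Lemma 2 gives $|\nu(t_i)-\nu_*(t_i)|\le Ce^{-akT}$, a contradiction for large $k$.

The last two formulas follow from (11), the continuity of $\nu_*$, and $\Delta_i=o(1)$. ∎

**Remark 1.** By (5), $\max\nu_*\le\max\|g\|/(2a)$. The late inter-execution times are therefore at least $(2a+o(1))\,r/\max\|B\dot u_d\|$. Also, Theorem 1(i) shows that $\|\tilde x\|/r\to1$ outside $Z$. The error spends almost all of its time near the ultimate bound.

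## V. Comparison with arbitrary execution times

Throughout this section, (A1)–(A3) hold and the reference is $T$-periodic. Consider all solutions of (1), with any initial state and any execution times $t_i\to\infty$, that satisfy $\|\tilde x(t)\|\le r$ for all large $t$. Let $R_{\rm opt}(r)$ be the infimum of $\liminf_{t\to\infty}N(t)/t$ over these solutions. No causality is required, and Theorem 2 gives $\limsup_{r\to0}rR_{\rm opt}\le\langle\nu_*\rangle$.

The following lemma bounds $R_{\rm opt}$ from both sides.

**Lemma 4.** *(a) If $\psi\not\equiv0$ is $C^1$ and $T$-periodic, with $\psi^Tg\ge0$, then*
$$\liminf_{r\to0}rR_{\rm opt}(r)\ge\frac{\big\langle\sqrt{\psi^Tg}\,\big\rangle^2}{2\big\langle\|\dot\psi+A^T\psi\|\big\rangle}.$$

*(b) Let $\mu>0$ be continuous and $T$-periodic, and let $y_\mu$ be the periodic solution of $\dot y_\mu=Ay_\mu+\mu g$. With $t_0=0$, $t_{i+1}=t_i+2r\mu(t_i)$ and $y(0)=y_\mu(0)$, one has $\sup_{t\ge0}\|y-y_\mu\|=o(1)$. In particular, if $\max\|y_\mu\|<1$, then $\limsup_{r\to0}rR_{\rm opt}\le\langle1/(2\mu)\rangle$.*

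*Proof.* (a) Let $\Lambda=\langle\|\dot\psi+A^T\psi\|\rangle$. It is positive because nonzero solutions of $\dot\psi=-A^T\psi$ are unbounded. Discard an initial time interval, so that $\|y\|\le1$ from an execution time onward. By (6),
$$\frac d{dt}(\psi^Ty)=(\dot\psi+A^T\psi)^Ty+\frac Ur\psi^Tb+\psi^T\rho .$$
Applying Lemma 3 on consecutive windows gives, for all large $t$,
$$\int^t\frac Ur\,\psi^Tb\le(\Lambda+o(1))\,t .$$
The integrand is nonnegative except on holding intervals where $\varphi$ changes sign. At such a sign change $\psi^Tb$ vanishes, so $|\psi^Tb|\le CH$ on those intervals. By Lemma 3(c), they contribute $o(1)\,t$.

Fix $\delta>0$, and let $\sum'$ run over the completed holding intervals with $(\psi^Tg)(t_i)\ge\delta$. On each of them, $\int U\psi^Tb=(1+o(1))(\psi^Tg)(t_i)\Delta_i^2/2$. The Cauchy–Schwarz inequality gives
$$\Big(\sum\nolimits'\sqrt{(\psi^Tg)(t_i)}\,\Delta_i\Big)^2\le N(t)\sum\nolimits'(\psi^Tg)(t_i)\Delta_i^2\le2rN(t)\,(\Lambda+o(1))\,t .$$
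The sum on the left is at least $\big(\langle\sqrt{\psi^Tg}\rangle-\sqrt\delta-o(1)\big)t$. Let $t\to\infty$, then $r\to0$, and then $\delta\to0$.

(b) As long as $\|y-y_\mu\|\le1$, equation (6) reads
$$\dot y=Ay+\frac{t-t_i}r\,g(t_i)+o(1).$$
Define $W$ by $W(0)=0$ and $\dot W=\big[(t-t_i)/r-\mu(t_i)\big]g(t_i)$. It vanishes at every execution, so $W=O(r)$. Then $\zeta=y-y_\mu-W$ satisfies $\dot\zeta=A\zeta+o(1)$ and $\zeta(0)=0$. By (A2), $\zeta=o(1)$ uniformly in time, so $\|y-y_\mu\|$ never reaches $1$. The execution rate is $(\langle1/(2\mu)\rangle+o(1))/r$. ∎

Let $q=-A^{-1}g$. If the coefficients were frozen, periodic execution with a small period $\Delta$ would leave a steady error of about $\Delta q/2$. This suggests the density $\|q\|/2$. The next result shows that, for slowly varying data, the controller nearly attains this value and no choice of execution times does much better.

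**Theorem 3.** *Suppose (A1)–(A3) hold and the reference is periodic. Let*
$$\varepsilon=\frac{\max\big\{\langle\|\dot q\|\rangle/a,\ \big\langle\|\tfrac d{dt}(A^{-T}q)\|\big\rangle\big\}}{\langle\|q\|\rangle}.$$
*Then*
$$\frac{\langle\|q\|\rangle}{2(1+\varepsilon)}\le\liminf_{r\to0}rR_{\rm opt}\le\langle\nu_*\rangle\le(1+\sqrt\varepsilon+\varepsilon)\frac{\langle\|q\|\rangle}2 .$$
*In particular, $\limsup_{r\to0}R_{\rm et}/R_{\rm opt}\le(1+\varepsilon)(1+\sqrt\varepsilon+\varepsilon)$.*

*Proof.* For $\psi=-A^{-T}q$ we have $\psi^Tg=\|q\|^2$ and $\dot\psi+A^T\psi=\dot\psi-q$. Lemma 4(a) gives the first inequality. The second was noted above.

For the third, write (4) as $\dot z_*=A(z_*-\lambda q)$ and multiply by $(z_*-\lambda q)^T$. Outside $Z$, this gives
$$q^T\dot z_*\ge\frac a\lambda\|z_*-\lambda q\|^2\ge a\,\frac{(2\nu_*-\|q\|)^2}{2\nu_*}.$$
The function $q^Tz_*$ is periodic, and it extends continuously across $Z$ because $q=0$ there. Hence
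$$\langle q^T\dot z_*\rangle=-\langle\dot q^Tz_*\rangle\le a\varepsilon\langle\|q\|\rangle .$$
By the Cauchy–Schwarz inequality, $X=2\langle\nu_*\rangle/\langle\|q\|\rangle$ satisfies $(X-1)^2\le\varepsilon X$. Therefore $X\le1+\sqrt\varepsilon+\varepsilon$. ∎

The final result decides when the ratio is exactly one. It assumes that $g$ never vanishes, which for a periodic reference requires $m\ge2$. Below, $\lambda$ and its derivative $D\lambda$ with respect to $z$ are evaluated along $z_*$.

**Theorem 4.** *Suppose (A1) and (A2) hold, the reference is $T$-periodic, and $g$ never vanishes. Then there is a unique $T$-periodic pair $(\psi,\kappa)$, with $\psi$ of class $C^1$ and $\kappa$ scalar, such that*
$$\dot\psi+A^T\psi=-\kappa z_*,\qquad\psi^Tg=\lambda^{-2}.\tag{12}$$

*(i) $R_{\rm et}(r)/R_{\rm opt}(r)\to1$ as $r\to0$ if and only if $\kappa(t)\ge0$ for all $t$.*

*(ii) For each $\bar A$ there is $\varepsilon_0=\varepsilon_0(n,a,\bar A)>0$ such that $\kappa>0$ whenever $\|A\|\le\bar A$ and $\|\dot A\|+\|\dot g\|/\|g\|\le\varepsilon_0$ for all $t$.*

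*Proof.* The variational equation of (4) along $z_*$ is
$$\dot\eta=A\eta+(D\lambda\,\eta)\,g.\tag{13}$$
It preserves the condition $\eta\perp z_*$. By Lemma 2, these tangent solutions satisfy $\|\eta(\theta)\|\le e^{-a(\theta-t)}\|\eta(t)\|$ for $\theta\ge t$. If $\psi^Tg=\lambda^{-2}$, then
$$\frac d{dt}(\psi^T\eta)=(\dot\psi+A^T\psi)^T\eta+\lambda^{-2}D\lambda\,\eta .$$
Thus a bounded $C^1$ function $\psi$ solves (12) for some $\kappa$ exactly when
$$\psi^Tg=\lambda^{-2},\qquad\psi(t)^T\eta(t)=-\int_t^\infty\lambda^{-2}D\lambda\,\eta\;d\theta\tag{14}$$
for every tangent solution $\eta$. Since $z_*^Tg>0$, the vector $g$ and $n-1$ independent tangent solutions form a $C^1$ basis of $\mathbb R^n$. Hence (14) determines a unique $\psi$, which is $C^1$ and periodic.

(i) By (4) and (12), $\frac d{dt}(\psi^Tz_*)=1/\lambda-\kappa$, so $\langle\kappa\rangle=2\langle\nu_*\rangle$. If $\kappa\ge0$, Lemma 4(a) gives
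$$\liminf_{r\to0}rR_{\rm opt}\ge\frac{(2\langle\nu_*\rangle)^2}{2\langle\kappa\rangle}=\langle\nu_*\rangle,$$
and the ratio tends to one.

If $\kappa$ is negative somewhere, choose a smooth periodic $\chi>0$ with $\langle\kappa\chi\rangle<0$. Add to the right side of (13) the forcing $\dot\chi\,\big(z_*-g/(z_*^Tg)\big)$, which is orthogonal to $z_*$. By exponential stability, the forced equation has a periodic solution $\eta\perp z_*$. Set
$$\zeta=\eta-\chi z_*,\qquad\delta=D\lambda\,\eta-\frac{\dot\chi}{z_*^Tg}-\chi\lambda .$$
Then $\dot\zeta=A\zeta+\delta g$ and $z_*^T\zeta=-\chi$. Averaging $\frac d{dt}(\psi^T\zeta)=\kappa\chi+\delta/\lambda^2$ shows that $\langle\delta/\lambda^2\rangle>0$.

For small $\alpha>0$, the function $\mu=\lambda+\alpha\delta$ is positive and $y_\mu=z_*+\alpha\zeta$. Moreover,
$$\|y_\mu\|^2=1-2\alpha\chi+O(\alpha^2)<1,\qquad\Big\langle\frac1{2\mu}\Big\rangle=\langle\nu_*\rangle-\frac\alpha2\Big\langle\frac\delta{\lambda^2}\Big\rangle+O(\alpha^2)<\langle\nu_*\rangle .$$
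By Lemma 4(b), $\limsup_{r\to0}rR_{\rm opt}<\langle\nu_*\rangle$.

(ii) Suppose the claim is false. After time shifts, there are periodic data $(A_k,g_k)$ with $\|A_k\|\le\bar A$, $\|\dot A_k\|+\|\dot g_k\|/\|g_k\|\le1/k$ and $\kappa_k(0)\le0$. Multiplying $g$ by a positive constant multiplies $\psi$ and $\kappa$ by that constant, so assume $\|g_k(0)\|=1$. Along a subsequence, $(A_k,g_k)$ converges locally in $C^1$ to a constant pair $(A,g)$.

By (4), $c=z_k^Tg_k/\|g_k\|$ satisfies $\dot c\ge a/c-\bar A-1$. Evaluating this at a minimum gives $c\ge a/(\bar A+1)$. So a subsequence of $z_k$ converges locally in $C^1$ to a solution, defined on all of $\mathbb R$, of (4) with constant coefficients. That equation has the constant solution $q/\|q\|$, with $\lambda=1/\|q\|$. By the calculation in Lemma 2, the limit is this solution. Hence $\lambda_k\to1/\|q\|$ locally in $C^1$.

For $\theta\ge t$, formula (5) gives
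$$\|\lambda_k^{-2}D\lambda_k(\theta)\|\le C\|g_k(\theta)\|\le C\|g_k(t)\|e^{(\theta-t)/k}.$$
With (14) and the lower bound on $c$, this yields $\|\psi_k\|\le C\|g_k\|$ for large $k$. Differentiating the second equation of (12) gives
$$\kappa_k\,z_k^Tg_k=\psi_k^T(\dot g_k-A_kg_k)-\frac d{dt}\lambda_k^{-2}.$$
So $\kappa_k$ and $\dot\psi_k$ are locally bounded. A subsequence of $(\psi_k,\kappa_k)$ therefore converges locally uniformly to a solution of (12) with constant coefficients and bounded $\psi$. By (14) this solution is unique, so it is $\psi=-A^{-T}q$, $\kappa=\|q\|>0$. This contradicts $\kappa_k(0)\le0$. ∎

**Remark 2.** Part (ii) gives optimality at a nonzero speed of the reference. For example, let $A$ and $B$ be constant, with $B$ of full column rank, and let $u_d$ traverse a fixed regular closed $C^2$ curve slowly enough. Then no triggering rule for the same law $\gamma$, whether static, dynamic or noncausal, improves the leading term of the execution rate.

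## VI. Examples

The three cases below are worked analytically.

**Case I (comparison with periodic execution).** Let $\dot x=u$, $\dot x_d=v=\sin\omega t$ and $\gamma=v-a\tilde x$. Then $g=-\omega\cos\omega t$, $z_*=\operatorname{sgn}g$ and $\nu_*=|g|/(2a)$. Hence $rR_{\rm et}\to\omega/(\pi a)$.

By Lemma 4(b) and linearity, execution with period $2\mu r$ gives the ultimate bound $(1+o(1))\mu r\omega/\sqrt{a^2+\omega^2}$. At equal ultimate bounds, the ratio of the event-triggered rate to the periodic rate therefore tends to
$$\frac2\pi\sqrt{1+\frac{\omega^2}{a^2}} .$$
Event triggering saves about 36% of the executions for slow references. It loses when $\omega/a>\sqrt{\pi^2/4-1}\approx1.21$, and the loss is unbounded as $\omega/a$ grows.

**Case II (the plant of [1]).** Let $\dot x_1=x_2$ and $\dot x_2=-x_2-x_1^3+u$, with $\dot x_d=[x_{d,2};v]$ and
$$\gamma=-20\tilde x_1-20\tilde x_2+v+x_1^3+x_{d,2}.$$
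Here
$$A=\begin{bmatrix}0&1\\-20&-21\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad P=\frac1{40}\begin{bmatrix}41&1\\1&1\end{bmatrix},$$
and $PA+A^TP=-I$. Take the dead zone $\tilde x^TP\tilde x<r^2$, in place of the Euclidean disc simulated in [1], and work in the coordinates $P^{1/2}x$.

Since $A^{-1}B=[-1/20;0]$, we have $\|q\|/2=\sqrt{41/40}\,|\dot u_d|/40$. By Theorem 3, a slow periodic reference satisfying (A3) costs about one execution per $39.5\,r$ of total variation of $u_d$. At any speed, (5) gives
$$\nu\le\|PB\|\sqrt{\lambda_{\max}(P)}\,|\dot u_d|\le0.036\,|\dot u_d| .$$
For the reference $x_{d,1}=\pi/3+\sin t$ of [1], one has $|\dot u_d|<8$. The late inter-execution times then exceed $3.4\,r$ for all small $r$.

**Case III (a dead zone of the wrong shape).** Let $\dot x=Ax+bu$, $\dot x_d=Ax_d+bv$ and $\gamma=v$, where
$$A=\begin{bmatrix}-3&2\\-2&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix}.$$
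The matrix $A$ is Hurwitz and $b^TA^{-1}b=1$, but (A2) fails in these coordinates. With a quadratic Lyapunov function and the Euclidean dead zone, the design of [1] gives (2) with $L=[1;\ldots;1]$ and some constant $a>0$. It ensures $\|y\|\le K$ eventually, with $K$ independent of $\sigma$ and $r$.

Let $v$ be smooth and periodic, with $\dot v=-1$ on an interval of length $T_0$ in each period. Let $J$ be the union of the holding intervals inside one late such interval. No constant input keeps the error $O(r)$ for a fixed time there, so $|J|=T_0-o(1)$. On $J$,
$$\dot y=Ay+\frac{t-t_i}r\,b .$$
Put $c=b^Ty$ and $S=\sum\Delta_i^2/(2r)$, summed over $J$. Multiplying by $b^TA^{-1}$, and separately using that $A$ is Hurwitz, we obtain
$$\int_Jc=-S+O(1),\qquad\int_J\|y\|\le C(1+S),\tag{15}$$
with constants independent of $\sigma$, $r$ and $T_0$.

The first relation bounds $S$, so the intervals with $\Delta_i>r^{2/3}$ have total length $o(1)$. On each of the others, $y$ varies by $o(1)$ and starts with $\|y\|\ge1$. Thus $\int_J\|y\|\ge T_0-o(1)$. For a large fixed $T_0$, (15) now gives $\int_Jc\le-1$ for small $r$.

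Consider an interval with $\sigma aKr<\Delta_i\le r^{2/3}$. The first inequality in (2) holds once $t-t_i\ge\sigma aKr$, so $\|y\|<1$ just before $t_{i+1}$. Hence $\|y\|$ has an interior minimum, at which
$$0\le\frac12\frac{d^2}{dt^2}\|y\|^2=\frac cr+O(r^{-2/3}).$$
So $c\ge-o(1)$ on all these intervals. Since $c\ge-K$ everywhere, the intervals with $\Delta_i\le\sigma aKr$ must have total length at least $1/K-o(1)$. There are therefore at least
$$\frac{1-o(1)}{\sigma aK^2r}$$
executions per period. The leading coefficient is unbounded as $\sigma\to0$, whereas a dead zone matched to the Lyapunov function makes it independent of $\sigma$.

## VII. Conclusions

Under (A1)–(A3), the controller of [1] reduces inside its dead zone to a rule with no parameter other than $r$. As $r\to0$, its error follows a contracting sliding motion and its executions have density $\nu/r$. For periodic references with slowly varying data, this rate is close to the best one available to the same control law. If in addition $g$ never vanishes and the variation is slow enough, the two rates agree to leading order. For fast references, periodic execution can be much cheaper.

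The results are asymptotic and do not count the executions made before the dead zone is reached. Case III shows that a dead zone which is not a sublevel set can behave differently, and the exact rate in that situation remains open.
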